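# The Price of Forgetting in Abstract Answer Set Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Lierler (2010) described answer set solvers with learning by transition systems, with a rule for forgetting that keeps their memory small. We determine how much forgetting can cost. For every $k$ we construct programs without answer sets that have $N$ atoms, size $O(N^5)$, and $N^{O(k)}$ loops. If nothing is forgotten, CMODELS refutes them in polynomially many steps, given suitable decisions, restarts, and loop formulas. A solver that reasons from the completion and loop formulas, and stores at most $N^k$ clauses, loop formulas, linear inequalities, or parity equations over atoms and rule bodies, must generate a loop formula or unfounded set $2^{\Omega(N)}$ times. This holds even if all propositional reasoning is free, and it matches exhaustive search up to the constant in the exponent. In the same model, a growing memory limit is harmless up to a polynomial if and only if it grows at least as a fixed power of the number of loop formulas generated.

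## 1 Introduction

An answer set solver draws on two sources of information about a program. One is the completion, which has a short representation. The other is the collection of loop formulas, or equivalently of unfounded sets, which can be exponentially large and is consulted on demand. The designer of a solver has to decide how much of what was obtained from the second source should be kept.

System ASSAT (Lin and Zhao 2004) keeps every loop formula that it generates. One of the motivations for the ASP-SAT algorithm of CMODELS (Giunchiglia et al. 2006) was to work in polynomial space instead. Following Nieuwenhuis et al. (2006), Lierler (2010) represents CMODELS, SMODELS$_{cc}$, and SUP by graphs, and models the control of memory by a transition rule for forgetting. Her experiments compare SUP with and without forgetting of the clauses due to loop formulas. Bounded memory does not affect soundness. The question is what it does to running time.

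We show that the effect can be as large as possible. There are programs with polynomially many loops, which a solver can refute in polynomial time, but on which a smaller polynomial bound on memory forces $2^{\Omega(N)}$ steps, where $N$ is the number of atoms. The bound on memory can be any fixed polynomial, so it can be far larger than the program.

The lower bound makes no assumption about heuristics, learning schemes, or restarts. A solver may replace its memory, at no cost, by *any* consequences of that memory and the completion, so that a better SAT engine does not help. We restrict only what is stored: clauses, loop formulas, linear inequalities with arbitrary coefficients, and parity equations, over atoms and rule bodies. Solvers that avoid loop formulas by translating the program with new atoms, as in (Janhunen 2006), are outside this model.

The result comes from a general construction. It turns an unsatisfiable constraint satisfaction problem into a program on which learning with bounded memory is no better, up to a polynomial, than backtracking without learning.

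Section 2 reviews logic programs and abstract solvers. Section 3 defines a graph for solvers with bounded memory, and Section 4 states the main results. Section 5 describes the construction, and Sections 6 and 7 contain the proofs. Section 8 gives a weaker bound for memory that consists of arbitrary formulas of bounded depth. Section 9 discusses related work and the origins of the techniques.

## 2 Review: Logic Programs and Abstract Solvers

### 2.1 Logic Programs

A *program* $\Pi$ is a finite set of rules

$$a \leftarrow a_1,\dots,a_l,\ \mathit{not}\ a_{l+1},\dots,\mathit{not}\ a_{l'},$$

where $a$ is an atom or $\bot$ and the $a_i$ are atoms. The body $B$ of a rule is read as a conjunction of literals, and $B^+=\{a_1,\dots,a_l\}$. The *size* $|\Pi|$ is the number of occurrences of atoms in $\Pi$. Logarithms are to base 2.

The *completion* $\mathit{Comp}(\Pi)$ says that every rule holds and that every true atom is the head of a rule with a true body. Its models are the *supported models* of $\Pi$.

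Let $Y$ be a set of atoms. A body $B$ is *external* for $Y$ if it belongs to a rule with head in $Y$ and $B^+\cap Y=\emptyset$. The *loop formula* $\mathit{LF}(Y)$ is

$$\bigvee_{a\in Y}a\ \to \bigvee_{B\text{ external for }Y}B .$$

The set $Y$ is *unfounded* on a consistent set $M$ of literals if $M$ contradicts every body external for $Y$. The positive dependency graph has an edge from the head of each rule to each atom in $B^+$. A *loop* is a nonempty set of atoms in which any two members, equal or not, are joined by a path of positive length inside the set.

A supported model represents an answer set if and only if it satisfies $\mathit{LF}(Y)$ for every loop $Y$ (Lin and Zhao 2004). In that case it satisfies $\mathit{LF}(Y)$ for every set $Y$ (Lee 2005).

### 2.2 Abstract Solvers

In the graphs of (Lierler 2010), a state is *FailState* or a pair $M\|\Gamma$. The *record* $M$ is a list of distinct literals, some of them marked as decisions, and $\Gamma$ holds the learned clauses. A nondecision literal $l$ that follows a prefix $P$ has a *reason*: a clause consisting of $l$ and complements of literals from $P$. In graphs that do not record reasons, we take the clause $l\vee\overline P$ that uses all of $P$. The transition rules are as follows.

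- *Decide* appends a decision literal.
- The *propagation rules* (unit propagation, *All Rules Cancelled*, *Backchain True*, *Backchain False*) append a literal that follows from $M$, $\Gamma$, and the completion.
- *Unfounded* appends $\neg a$ for an atom $a$ in a set unfounded on $M$. In the generate and test graphs its place is taken by *Test*, which makes a record inconsistent if it contradicts the loop formulas.
- *Backtrack* and *Backjump* replace an inconsistent record by a prefix followed by one new literal. *Fail* leads from an inconsistent record without decisions to *FailState*.
- *Learn* adds a clause to $\Gamma$, *Forget* removes one, and *Restart* empties the record.

Solvers differ in their priorities. SMODELS does not learn, and applies *Unfounded* after propagation and before *Decide*. CMODELS applies *Test* only when neither unit propagation nor *Decide* is applicable. Both leave an inconsistent record before they propagate or decide again. We let CMODELS clausify the completion with one auxiliary atom per body, and we read such an atom as the body that it names.

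## 3 Answer Set Solver with Bounded Memory

### 3.1 Graph BM$_{\Pi,S}$

In (Lierler 2010) any clause that holds in all answer sets may be learned. For a program without answer sets this allows every clause. To measure work we need to say where the clauses come from.

An *item* is a loop formula, or a clause, a linear inequality with real coefficients, or an equation modulo 2 whose variables are atoms and bodies of $\Pi$. Truth values are identified with 0 and 1.

The nodes of the graph BM$_{\Pi,S}$ are the sets of at most $S$ items, where $S$ may be $\infty$. Its edges are given by two transition rules.

*Infer*:
$$\Gamma\Longrightarrow\Gamma'\quad\text{if}\quad \mathit{Comp}(\Pi)\wedge\Gamma\models\Gamma'$$

*Loop*:
$$\Gamma\Longrightarrow\Gamma'\quad\text{if}\quad \mathit{Comp}(\Pi)\wedge\Gamma\wedge \mathit{LF}(Y)\models\Gamma'\ \text{ for some set }Y\text{ of atoms}$$

A *refutation* is a path from $\emptyset$ to $\{\bot\}$ with each edge labeled by a rule that justifies it. Its *cost* is the number of edges labeled *Loop*. By $\mathit{cost}_S(\Pi)$ we denote the least cost of a refutation in BM$_{\Pi,S}$. Thus $\mathit{cost}_\infty(\Pi)$ is the least number of loop formulas that together contradict the completion.

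For instance, the program

$$a\leftarrow b,\qquad b\leftarrow a,\qquad \bot\leftarrow\mathit{not}\ a$$

has the refutation $\emptyset\Longrightarrow\{\neg a\}\Longrightarrow\{\bot\}$ of cost 1. The first edge is justified by *Loop* with $Y=\{a,b\}$, and the second by *Infer*.

### 3.2 Relation between BM$_{\Pi,S}$ and Abstract Solvers

A *run* is a path from the initial state in one of the graphs of Section 2.2 that satisfies three conditions.

(i) A reason introduced by a propagation rule follows from $\mathit{Comp}(\Pi)$ and $\Gamma$.

(ii) A reason introduced by *Unfounded* or *Test* follows from $\mathit{Comp}(\Pi)$ and one loop formula. The solver may also store clauses that follow from these two formulas, and we count that as part of the same edge.

(iii) Every backjump clause, and every other learned clause, follows from $\mathit{Comp}(\Pi)$, $\Gamma$, and the reasons in the current record.

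The reasons constructed in (Lierler 2010, Lemmas 8 and 13) satisfy (i) and (ii), provided that *Test* is applied to complete assignments, as it is in CMODELS. The *Decision* and *FirstUIP* clauses are derived from reasons by resolution, so they satisfy (iii). Hence the executions of SMODELS, SMODELS$_{cc}$, SUP, CMODELS, SAG, and CLASP, as described in that paper, are runs.

The *memory* of a run is the largest total number of learned clauses and reasons in one of its states.

*Proposition 1*
If a run with memory at most $S$, where $S\ge1$, reaches *FailState*, then it applies *Unfounded* or *Test* at least $\mathit{cost}_S(\Pi)$ times.

*Proof*
Replace each state by the set of its learned clauses and reasons, and replace *FailState* by $\{\bot\}$. By (ii), applications of *Unfounded* and *Test* become *Loop* edges. By (i) and (iii), propagation, *Backjump*, and *Learn* become *Infer* edges. So do *Decide*, *Restart*, and *Forget*, which add nothing. Finally, an assignment that satisfies the reasons and the decisions of a record satisfies the whole record. For an inconsistent record there is no such assignment, so *Backtrack* and *Fail* also become *Infer* edges. $\square$

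## 4 The Cost of Forgetting

*Proposition 2*
There are positive constants $c,\delta,n_0$ with the following property. For every even $n\ge n_0$ and every integer $s\ge\log(n+1)$ there is a program $\Pi$ without answer sets, with $N=\Theta(ns)$ atoms and size $O(N^5)$, such that

(a) $\Pi$ has at most $2^{cs}$ loops,
(b) some run of CMODELS, with restarts and without forgetting, reaches *FailState* in at most $2^{cs}$ steps,
(c) $\mathit{cost}_S(\Pi)\ge 2^{\delta N}$ for all $S\le 2^s$.

The same holds for a program of size $O(N)$, with $2^{\delta N/\log n}$ in (c).

For instance, fix $k\ge 1$ and take $s=\lceil 2k\log n\rceil$. For large $n$ we have $N\le n^2$, so that $N^k\le 2^s$ and $2^{cs}=N^{O(k)}$. Consider a solver that, like ASSAT, adds the formula of a violated loop after each failed test and keeps it. By (a), it performs polynomially many tests whatever its heuristics are. By (b), with suitable choices the whole computation is polynomial. By (c) and Proposition 1, every run with memory $N^k$ needs $2^{\delta N}$ applications of *Unfounded* or *Test* to reach *FailState*. The constant $\delta$ does not depend on $k$.

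The bound in (c) is optimal up to the value of $\delta$, because backtracking through all assignments takes at most $2^N$ tests. Larger values of $s$ give the same bound for superpolynomial memory, up to $2^{\varepsilon N}$ for a constant $\varepsilon>0$.

A solver may also raise its memory limit as the search proceeds. Fix a constant $k\ge1$, and let $\mu$ be a nondecreasing function on the nonnegative integers. A refutation in BM$_{\Pi,\infty}$ *obeys* $\mu$ if every node preceded by $t$ *Loop* edges has at most $|\Pi|^k+\mu(t)$ items. We call $\mu$ *safe* if there is a polynomial $p$ such that every program $\Pi$ without answer sets has a refutation that obeys $\mu$ and has cost at most $p(|\Pi|+\mathit{cost}_\infty(\Pi))$.

*Proposition 3*
The function $\mu$ is safe if and only if there is $\varepsilon>0$ such that $\mu(t)\ge t^\varepsilon$ for all sufficiently large $t$.

For instance, $\sqrt t$ is safe, and $2^{\sqrt{\log (t+1)}}$ is not.

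## 5 Programs for Constraint Satisfaction Problems

### 5.1 Depth and Arc Consistency

A *constraint satisfaction problem* (CSP) $\mathcal C$ has variables $z_1,\dots,z_n$ and $m$ constraints, each on at least one and at most four variables. The variables range over a set of size $R=2^r$, where $r\ge1$, which we identify with the field $\mathbb F$ of that size. All our CSPs are unsatisfiable.

A *decision tree* for $\mathcal C$ reads the values of variables one at a time. It may stop when some constraint is violated by all extensions of the values read. The *depth* of $\mathcal C$ is the least depth of such a tree.

*Arc consistency* starts with the domain $\mathbb F$ for every variable. It may remove a value $c$ from the domain of $z_i$ if some constraint on $z_i$ is violated by every assignment from the current domains with $z_i=c$. It *refutes* $\mathcal C$ if a sequence of removals empties a domain.

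### 5.2 Program $\Pi(\mathcal C,s)$

Let $s\ge\max(2,r,\log n)$ be an integer, and define

$$h=\lceil(4s+7)/r\rceil,\qquad d=2h+2,\qquad b=rd,\qquad V=\mathbb F^d .$$

Then $8s\le b\le 8s+14+4r\le 19s$.

We represent $z_i$ as the inner product $\langle x_i,y_i\rangle$ of two vectors $x_i,y_i\in V$. Each vector is written in binary by $b$ *input atoms*, and these $2b$ atoms form *block* $i$. Every input atom $p$ has a *twin* $p'$ and the rules

$$p\leftarrow\mathit{not}\ p',\qquad p'\leftarrow\mathit{not}\ p. \tag{1}$$

For every constraint $C$ we take a separate circuit that evaluates $C$ from the input atoms. For each variable $z_i$ of $C$ the circuit has $2b$ input gates, and $b$ gates for the bits of the $d$ partial sums of $\langle x_i,y_i\rangle$. Each of the latter is a Boolean function of at most $3r$ earlier gates. The output gate $o$ is a function of at most $4r$ gates, and has value 1 when $C$ is satisfied.

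Each gate $\gamma$ has two *gate atoms* $\gamma^0,\gamma^1$. By $\mathit{At}(C)$ we denote the set of gate atoms for $C$, so that $|\mathit{At}(C)|\le 24b+2$. An input gate $\gamma$ that reads $p$ has the rules

$$\gamma^1\leftarrow\mathit{not}\ p',\qquad \gamma^0\leftarrow\mathit{not}\ p. \tag{2}$$

A gate $\gamma=f(\gamma_1,\dots,\gamma_j)$ has the rules

$$\gamma^{f(e_1,\dots,e_j)}\leftarrow\gamma_1^{e_1},\dots,\gamma_j^{e_j}\qquad(e_1,\dots,e_j\in\{0,1\}). \tag{3}$$

Finally, we add

$$a\leftarrow o^1\quad(a\in \mathit{At}(C)),\qquad\qquad \bot\leftarrow\mathit{not}\ o^1. \tag{4}$$

Program $\Pi(\mathcal C,s)$ consists of all rules (1)–(4). Its number $N$ of atoms satisfies $4bn\le N\le 4bn+m(24b+2)$, and its size is

$$O\big(bn+mr(bR^3+R^4)\big). \tag{5}$$

Rules (4) make all gate atoms true, in the manner of the saturation technique of Eiter and Gottlob (1995). The values of the gates therefore show only in the unfounded sets, and a solver cannot use gate atoms to summarize what it has learned.

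*Proposition 4*
Let $\mathcal C$ be an unsatisfiable CSP of depth $D$, and let $\Pi=\Pi(\mathcal C,s)$. Then

(a) $\Pi$ has no answer sets and has at most $m\,2^{24b+2}$ loops,
(b) some run of SMODELS with memory at most $N+1$ reaches *FailState* after at most $2^{2b(D+4)}$ applications of *Unfounded*,
(c) if arc consistency refutes $\mathcal C$, then some run of CMODELS, with restarts and without forgetting, reaches *FailState* in $(|\Pi|\,2^s)^{O(1)}$ steps, with either *Decision* or *FirstUIP* learning,
(d) $\mathit{cost}_S(\Pi)\ge 2^{s(D/6-1)}$ for all $S\le 2^s$.

For $D\ge12$ and $N+1\le S\le 2^s$, parts (b) and (d) give

$$\mathit{cost}_S(\Pi)=2^{\Theta(sD)}.$$

In this whole range of $S$, the best refutation is only polynomially cheaper than a run of SMODELS, which learns nothing.

## 6 Proof of Proposition 4

Throughout this section $\Pi$ is $\Pi(\mathcal C,s)$. A *point* is a pair $(x,y)\in V^n\times V^n$. It determines values $z_i=\langle x_i,y_i\rangle$. By $\mathit{Viol}(C)$ we denote the set of points at which these values violate $C$.

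### 6.1 Supported Models and Loop Formulas

By (4), all gate atoms are true in every model of $\Pi$, and all of them are then supported. By (1), a supported model gives opposite values to $p$ and $p'$. There are no other restrictions. Hence supported models correspond one-to-one to points, and we identify the two.

For a point in $\mathit{Viol}(C)$, its *$C$-clause* is the clause saying that some input atom in the blocks of $C$ differs from its value at that point.

*Lemma 1*
(a) If $Y$ contains no gate atom, then $\mathit{LF}(Y)$ holds at every point. If $Y$ meets $\mathit{At}(C)$, then $\mathit{LF}(Y)$ holds at every point outside $\mathit{Viol}(C)$.

(b) For every point in $\mathit{Viol}(C)$ there is a nonempty $Y\subseteq \mathit{At}(C)$ such that $\mathit{LF}(Y)$ is equivalent, under $\mathit{Comp}(\Pi)$, to the $C$-clause of the point. This set is unfounded on every consistent record that assigns the blocks of $C$ and their twins as the point does.

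*Proof*
(a) The bodies in (1) are always external, which proves the first claim. For the second, take a point that satisfies $C$, and let $v(\gamma)$ be the value of gate $\gamma$ there. List the atoms $\gamma^{v(\gamma)}$ in the order of the circuit, ending with $o^1$, and then list the other atoms of $\mathit{At}(C)$. Every atom in the list is the head of a rule whose body is true and has its positive part earlier in the list. The first listed member of $Y$ thus gives a true external body.

(b) Let $Y$ consist of the atoms $\gamma^{1-v(\gamma)}$. Since $o^1\in Y$, no body from (4) is external. If a rule (3) has its head in $Y$, then $e_i\ne v(\gamma_i)$ for some $i$, so its body is not external either. The external bodies therefore come from (2), one for each input gate. Each says that the corresponding input atom has the opposite value. $\square$

*Proof of Proposition 4(a)*
Every point violates a constraint, and hence, by Lemma 1(b), a loop formula. So there are no answer sets. Every edge of the positive dependency graph lies within one of the sets $\mathit{At}(C)$, and so does every loop. $\square$

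### 6.2 Upper Bounds

*Proof of Proposition 4(b)*
Take a decision tree of depth $D$. Extend each leaf by reading the remaining variables of its violated constraint. Then replace each reading of $z_i$ by a complete binary tree on block $i$. The result is a binary tree of depth at most $2b(D+4)$, and we let *Decide* follow it.

Before the first decision, propagation on (4) makes all gate atoms true. Afterwards it assigns the twin of each assigned input atom. It assigns nothing else, because it is sound for supported models.

If an input atom or a twin belongs to an unfounded set, then *All Rules Cancelled* has already made it false. Hence every application of *Unfounded* negates a gate atom, and is followed by *Backtrack* or *Fail*. By Lemma 1(b), this happens on each branch no later than at its leaf. The number of applications is thus at most the number of leaves. Records have at most $N+1$ literals, and $\Gamma$ stays empty. $\square$

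For part (c) we use the following theorem of Pipatsrisawat and Darwiche (2011). Suppose that a CNF formula has a resolution refutation of length $\ell$. Then clause learning without deletion, with any asserting scheme such as *Decision* or *FirstUIP*, detects unsatisfiability under some choice of decisions and restarts in a number of steps polynomial in $\ell$ and the size of the formula.

*Proof of Proposition 4(c)*
Fix a sequence of removals that stops when a domain first becomes empty. Suppose that one of them removes $c$ from the domain of $z_i$ because of $C$. Associate with it the $C$-clauses of all points where $z_i=c$ and all variables have values in the current domains. Let $\Phi$ be the list of these clauses, in the order of the removals. An assignment to block $i$ determines the value of $z_i$, which is removed at most once. Hence $|\Phi|\le n\,2^{2b}\,2^{6b}$.

Take a clause of $\Phi$ and a point that gave rise to it. This point satisfies all earlier clauses of $\Phi$. Indeed, a clause of an earlier removal is false only where some variable has a value that was already removed. Another clause of the same removal excludes a different assignment to the same blocks.

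The run first collects the clauses of $\Phi$ in order. To collect a clause, it decides literals according to the corresponding point. All clauses stored so far follow from the completion and the earlier clauses of $\Phi$, so they are true at this point. The run therefore reaches the point without a conflict. There it applies *Test*, with the desired clause as the reason, and stores that clause. Lemma 1(b) shows that condition (ii) holds. If the record has no decisions, the run ends by *Fail*. Otherwise it backjumps, learns, and restarts. Each such round takes $O(|\Pi|)$ steps.

Next we show that $\Phi$ has a short resolution refutation. For an assignment $u$ to block $i$, let $E_{i,u}$ be the clause that excludes it. We derive a subclause of $E_{i,u}$ when the value represented by $u$ is removed. Let $C$ be the constraint responsible. Every extension of $u$ to the other blocks of $C$ falsifies either a previously derived clause, if it gives some variable a removed value, or else a clause of $\Phi$. Branching on these at most $6b$ atoms gives a derivation of length at most $2^{6b+1}$. When the domain of $z_i$ is empty, branching on block $i$ gives the empty clause. The total length is $O(n\,2^{8b})$.

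The run now continues as in the theorem quoted above. Its clause set is unsatisfiable, so *Test* is not needed again. Since $b\le19s$, the bound follows. $\square$

### 6.3 Lower Bound

We will convert a cheap refutation into a shallow decision tree. The tree searches for a *Loop* edge at which some points first become excluded. The key fact is that inspecting many nodes of the refutation at once has a price that depends only logarithmically on the number of items in them.

A *triangle* in a product $A\times B$ is a set of the form $\{(x,y): f(x)+g(y)>0\}$, where $f$ and $g$ are real-valued functions. Every *rectangle* $A'\times B'$ is a triangle: let $f$ and $g$ equal $1$ on $A'$ and $B'$ and $-1$ elsewhere.

*Lemma 2*
The set of points that falsify an item is a union of at most two triangles.

*Proof*
On the set of points, every atom and every body of $\Pi$ is a function of $x$ alone or of $y$ alone, since gate atoms are constant. Hence a linear inequality, and in particular a clause, is false on a triangle. An equation modulo 2 is false on a union of two rectangles. If $Y$ contains a gate atom, then $\mathit{LF}(Y)$ is equivalent on points to a clause over bodies. Otherwise it is true at every point. $\square$

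*Lemma 3*
Let $A,B$ be finite nonempty sets, and let $T_1,\dots,T_\ell$ be triangles in $A\times B$. There are $A'\subseteq A$ and $B'\subseteq B$ with

$$|A'|\ge\frac{|A|}{\ell+1},\qquad |B'|\ge\frac{|B|}{\ell+1},$$

such that $A'\times B'$ either is disjoint from all the triangles, or is contained in some $T_j$ and disjoint from $T_1,\dots,T_{j-1}$.

*Proof*
Let $\alpha=|A|/(\ell+1)$ and $\beta=|B|/(\ell+1)$. We process the triangles in order, deleting fewer than $\alpha$ elements of $A$ and fewer than $\beta$ elements of $B$ for each. At least $\alpha$ and $\beta$ elements thus always remain.

Let $T_j$ be given by $f$ and $g$. Take the $\lceil\alpha\rceil$ remaining elements of $A$ with the largest values of $f$, and let $x^*$ minimize $f$ among them. Take $\lceil\beta\rceil$ elements of $B$ and $y^*$ in the same way. If $f(x^*)+g(y^*)>0$, the selected sets span a rectangle inside $T_j$, and we stop. Otherwise delete the selected elements other than $x^*$ and $y^*$. The remaining rectangle is disjoint from $T_j$. If we never stop, the final rectangle is as required. $\square$

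Let $\tau=2^{-4s-4}$. By the choice of $h$ we have $\tau R^h\ge8$.

*Lemma 4*
For every $c\in\mathbb F$ there is a random pair $(P,Q)$ of subsets of $V$ such that

(a) $\langle u,v\rangle=c$ for all $u\in P$ and $v\in Q$,
(b) for every $E\subseteq V$ with $|E|\ge\tau|V|$, each of the events $P\cap E=\emptyset$ and $Q\cap E=\emptyset$ has probability at most $1/4$.

*Proof*
Write $V=\mathbb F\times\mathbb F\times\mathbb F^h\times\mathbb F^h$, and let

$$P_0=\{(1,0,u,0):u\in\mathbb F^h\},\qquad Q_0=\{(c,1,0,v):v\in\mathbb F^h\}.$$

Choose an invertible matrix $G$ uniformly at random, and set $P=GP_0$ and $Q=(G^{-1})^{\mathsf T}Q_0$. This gives (a).

Any two distinct members of $P_0$ are linearly independent, so $G$ maps them to a uniformly distributed linearly independent pair. Let $e=|E\setminus\{0\}|$ and $X=|P\cap E|$. The expectation of $X$ is

$$\lambda=\frac{R^h e}{|V|-1}\ \ge\ \frac{R^h(\tau|V|-1)}{|V|}\ \ge\ 7 .$$

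Two distinct members of $P_0$ both land in $E$ with probability at most $e^2/\big((|V|-1)(|V|-R)\big)$. Hence the variance of $X$ is at most $\lambda+\lambda^2(R-1)/(|V|-R)$. Since $|V|\ge R^4$, Chebyshev's inequality gives

$$\Pr[X=0]\le\frac1\lambda+\frac{R-1}{R^4-R}\le\frac17+\frac1{14}<\frac14 .$$

The same argument applies to $Q$, because $(G^{-1})^{\mathsf T}$ is also uniformly distributed. $\square$

Let $I\subseteq\{1,\dots,n\}$, $A\subseteq V^I$, and $i\in I$. By $A_{-i}$ we denote the projection of $A$ that omits coordinate $i$. An *$i$-line* of $A$ is the set of all members of $A$ that project to a given element of $A_{-i}$. We call $A$ *thick* if it is nonempty and, for every $i\in I$, each $i$-line has at least $\tau|V|$ members.

*Lemma 5*
If $A\subseteq V^I$ is nonempty and $|A|\ge2^{-3s-3}|V||A_{-i}|$ for all $i\in I$, then $A$ has a thick subset of size at least $|A|/2$.

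*Proof*
As long as the current set has a line with fewer than $\tau|V|$ members, delete that line. Each line of $A$ is deleted at most once. The number of deleted elements is therefore at most

$$\sum_{i\in I}\tau|V||A_{-i}|\le n\,2^{-s-1}|A|\le|A|/2. \qquad\square$$

*Lemma 6*
Let $A,B\subseteq V^I$ be thick, and let $i\in I$ and $c\in\mathbb F$. There are $P,Q\subseteq V$ with $\langle u,v\rangle=c$ on $P\times Q$ such that the sets

$$A'=\{x\in A:x_i\in P\}_{-i},\qquad B'=\{y\in B:y_i\in Q\}_{-i}$$

are thick, $|A'|\ge|A_{-i}|/2$, and $|B'|\ge|B_{-i}|/2$.

*Proof*
Apply Lemma 4 to the set of $i$-th coordinates of each $i$-line. The expected fraction of $A_{-i}$ missing from $A'$ is at most $1/4$, and likewise for $B$. For some pair $(P,Q)$ the two fractions thus sum to at most $1/2$, which gives the size bounds.

Now let $x\in A$ with $x_i\in P$, and let $j\in I\setminus\{i\}$. All members of the $j$-line of $A$ through $x$ have the same $i$-th coordinate. So this line projects injectively into a $j$-line of $A'$. Hence $A'$ is thick, and so is $B'$ for the same reason. $\square$

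*Lemma 7*
Let $U_0,\dots,U_L$ be sets of points, each a union of at most $2^{s+1}$ triangles. Assume that $U_0$ is empty, that $U_L$ contains all points, and that for each $t\ge1$ there is a constraint $C_t$ with

$$U_t\subseteq U_{t-1}\cup \mathit{Viol}(C_t). \tag{6}$$

Then $L\ge2^{s(D/6-1)}$.

*Proof*
Let $q=\lceil(\log L)/s\rceil$, so that $L\ge2^{s(q-1)}$. Extend the sequence to index $2^{sq}$ by repeating its last member. It suffices to construct a decision tree for $\mathcal C$ of depth at most $6q$.

The tree maintains the set $I$ of indices of unread variables, thick sets $A,B\subseteq V^I$, and indices $t<t'$. It also maintains an extension $\hat x\in V^n$ of each $x\in A$ and an extension $\hat y\in V^n$ of each $y\in B$. For all $x\in A$ and $y\in B$, the point $(\hat x,\hat y)$ will satisfy two invariants:

(I1) it gives each variable read so far the value that was read;
(I2) it belongs to $U_{t'}\setminus U_t$.

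Initially $A=B=V^n$, $t=0$, and $t'=2^{sq}$. While $t'-t>1$, the tree performs one of two steps.

*Reading step.* This step is taken if there are $i\in I$ and $Z\in\{A,B\}$ with

$$|Z|<2^{-s-2}|V||Z_{-i}|. \tag{7}$$

Read $z_i$, and apply Lemma 6 with the value $c$ obtained. Replace $A,B$ by $A',B'$, and remove $i$ from $I$. Each member of $A'$ inherits its extension from one of its preimages in $A$ with $i$-th coordinate in $P$, and likewise for $B'$ and $Q$. Both invariants are preserved.

*Narrowing step.* This step is taken otherwise. Divide the interval from $t$ to $t'$ into $2^s$ equal parts by indices $t=t_0<t_1<\dots<t_{2^s}=t'$. List the triangles of $U_{t_1}$, then those of $U_{t_2}$, and so on up to $U_{t_{2^s-1}}$. Through the extensions they define triangles in $A\times B$. Their number $\ell$ satisfies $\ell+1\le2^{2s+1}$. Let $A',B'$ be given by Lemma 3.

If $A'\times B'$ is contained in a triangle listed for $U_{t_j}$ and avoids all earlier triangles, then (I2) holds on it for $t_{j-1},t_j$. If it avoids all listed triangles, then (I2) holds for $t_{2^s-1},t_{2^s}$. We continue with that pair of indices. Since (7) fails, for every $i\in I$ we have

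$$|A'|\ge2^{-2s-1}|A|\ge2^{-3s-3}|V||A'_{-i}|,$$

and likewise for $B'$. Replace $A,B$ by the thick subsets of $A',B'$ given by Lemma 5.

*The tree is correct.* After $q$ narrowing steps we have $t'=t+1$. By (I2) and (6), all current points violate $C_{t'}$. Suppose that some extension of the values read satisfies $C_{t'}$. Apply Lemma 6 successively to the unread variables of $C_{t'}$, with the values of this extension. The sets stay nonempty, so we obtain a current point that satisfies $C_{t'}$. This is a contradiction, and so the tree may stop.

*The tree is shallow.* Consider the density

$$\Delta=\frac{|A||B|}{|V|^{2|I|}} .$$

It equals 1 initially and never exceeds 1. A narrowing step multiplies it by at least $(2^{-2s-2})^2=2^{-4s-4}$. In a reading step, both sets satisfy $|Z_{-i}|\ge|Z|/|V|$, and by (7) one of them satisfies $|Z_{-i}|>2^{s+2}|Z|/|V|$. By Lemma 6, the step multiplies $\Delta$ by at least $2^{s+2}/4=2^s$. Hence the number of reading steps on a branch is at most $q(4s+4)/s$. This is at most $6q$, because $s\ge2$. $\square$

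*Proof of Proposition 4(d)*
Take a refutation of cost $L$ in BM$_{\Pi,S}$, where $S\le2^s$. Say that a node *excludes* the points that falsify one of its items. An *Infer* edge excludes no new points. By Lemma 1(a), all points newly excluded by a *Loop* edge lie in one set $\mathit{Viol}(C)$.

Let $U_0=\emptyset$, and let $U_t$ be the set excluded immediately after the $t$-th *Loop* edge. Then (6) holds. The set $U_L$ contains all points, since only *Infer* edges lead from there to $\{\bot\}$. By Lemma 2, each $U_t$ is a union of at most $2^{s+1}$ triangles. Lemma 7 completes the proof. $\square$

The proof uses the form of items only through Lemma 2. It remains valid if items contain auxiliary atoms defined by arbitrary functions of $x$ alone or of $y$ alone.

## 7 Proofs of Proposition 2 and Proposition 3

### 7.1 Proof of Proposition 2

We need CSPs of large depth that arc consistency refutes. Both examples below are known, and we include the arguments for completeness.

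There is a constant $\eta>0$ such that for every sufficiently large even $n$ some 3-regular graph $H$ on $n$ vertices has at least $\eta|X|$ edges leaving each set $X$ of at most $n/2$ vertices (Bollobás 1988). Let $r=\lceil\log(n+1)\rceil$, and number the elements of $\mathbb F$ as $0,\dots,R-1$. The CSP $\mathcal C_H$ has a variable $z_v$ for each vertex $v$, with the constraint

$$z_v<z_u\ \text{ for some neighbor }u\text{ of }v.$$

*Lemma 8*
Arc consistency refutes $\mathcal C_H$, and the depth of $\mathcal C_H$ is at least $\eta n/24$.

*Proof*
If no domain contains a value above $j$, then $j$ can be removed from every domain. This proves the first claim.

For the second we use the adversary of Llewellyn et al. (1989). It maintains a connected set $Z$ of unread vertices, initially all vertices. It has given the values $1,\dots,n-|Z|$ to the vertices outside $Z$, so that each of them has a neighbor in $Z$ or a neighbor with a greater value. When a vertex outside $Z$ is read, the adversary reports its value.

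When $v\in Z$ is read, let $Z'$ be a largest connected component of $Z\setminus\{v\}$. The set $Z\setminus Z'$ is connected. The adversary gives its vertices the next values, in order of decreasing distance from $v$ within that set. It reports the value of $v$ and replaces $Z$ by $Z'$. If $Z'$ is nonempty, then $v$ has a neighbor in it, and the invariant is preserved.

While $Z$ is nonempty, every constraint is satisfied by some extension of the answers. For a vertex outside $Z$, use the assigned values and give the value $n$ to its neighbors in $Z$. For a vertex in $Z$, give it the value 0 and let a neighbor have a positive value. So the tree cannot stop.

The set $Z$ is a component of $H-W$, where $W$ consists of the vertices that were in $Z$ when they were read. Suppose that $|W|<\eta n/24$. If a union $X$ of components of $H-W$ has at most $n/2$ vertices, then $\eta|X|\le3|W|$, and so $|X|<n/8$. We claim that $|Z|>n/2$ is preserved. Otherwise all components of $Z\setminus\{v\}$ would have fewer than $n/8$ vertices. Their total size is at least $n/2$, so some union of them would have size between $n/8$ and $n/4$, which is impossible. $\square$

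For the second example, take a directed acyclic graph with $n$ vertices, in-degree at most 2, and a target vertex $w$. In the pebble game, a pebble may be placed on a vertex whose predecessors all carry pebbles, and may be removed at any time. Paul et al. (1977) construct such graphs in which pebbling $w$ requires $\Omega(n/\log n)$ pebbles at once. The *pebbling CSP* of such a graph has Boolean variables, so that $r=1$. Its constraints are $z_w=0$ and, for each vertex $v$, that $z_v=1$ if all predecessors of $v$ have value 1.

*Lemma 9*
Arc consistency refutes the pebbling CSP, and the depth of this CSP is $\Omega(n/\log n)$.

*Proof*
Remove 0 from all domains in topological order, and then remove 1 from the domain of $z_w$.

For the depth we argue as in (Ben-Sasson et al. 2004). Consider a node of a decision tree at which the vertices in $X_0$ and $X_1$ have been read as 0 and 1, with $w\notin X_1$. We claim that if its subtree has depth at most $j$, then some vertex of $X_0\cup\{w\}$ can be pebbled with $j+1$ pebbles, in addition to free pebbles on $X_1$.

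At a leaf, some vertex of $X_0$ has all its predecessors in $X_1$. At a node that reads $v$, the answer 0 gives a way to pebble a vertex of $X_0\cup\{w,v\}$ with $j$ pebbles. If that vertex is in $X_0\cup\{w\}$, we are done. Otherwise leave one pebble on $v$ and use the strategy for the answer 1. The claim for the root gives the bound. $\square$

*Proof of Proposition 2*
Take $\Pi=\Pi(\mathcal C_H,s)$. Here $m=n\le2^s$, $r\le s$, and $R=O(n)$. Hence $N=\Theta(ns)$, and by (5) the size is $O(N^5)$, which is $2^{O(s)}$. Parts (a) and (b) follow from Proposition 4(a),(c) and Lemma 8. By Proposition 4(d) and Lemma 8,

$$\mathit{cost}_S(\Pi)\ge2^{s(\eta n/144-1)}\ge 2^{\delta N}$$

for suitable $\delta$ and $n_0$. For the last assertion use the pebbling CSP and Lemma 9. Since $r=1$ and $m=n+1$, the size (5) is $O(N)$. $\square$

### 7.2 Proof of Proposition 3

Right-to-left: Let $L=\mathit{cost}_\infty(\Pi)$. Follow the *Loop* edge $\emptyset\Longrightarrow\emptyset$ until $\mu(t)\ge L$, which takes $O(L^{1/\varepsilon})$ steps. Then add, one by one, $L$ loop formulas that contradict the completion, and infer $\bot$.

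Left-to-right: Let $\mu$ be safe, with a polynomial $p$. Choose a positive integer $a$ such that $p(x)\le x^a$ for $x\ge2$. By Lemma 8, we can fix a CSP $\mathcal C$ whose depth satisfies $D/6-1>457a$. Let $\Pi=\Pi(\mathcal C,s)$ for growing $s$. Then $|\Pi|=O(s)$. By Proposition 4(a) and $b\le19s$, for large $s$ we have

$$|\Pi|+\mathit{cost}_\infty(\Pi)\le2^{457s}.$$

So some refutation of cost at most $2^{457as}$ obeys $\mu$. By Proposition 4(d), one of its nodes has more than $2^s$ items. Therefore $|\Pi|^k+\mu(2^{457as})>2^s$, and $\mu(2^{457as})\ge2^{s-1}$ for all large $s$. Since $\mu$ is nondecreasing, $\mu(t)\ge t^{1/(457a)}/4$ for all large $t$. Any positive $\varepsilon<1/(457a)$ is as required. $\square$

## 8 Memory of Bounded Depth

A solver might try to compress its memory by naming conjunctions and disjunctions that mix $x$ and $y$. If these definitions are nested only to a bounded depth, an exponential lower bound survives, with weaker parameters.

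Modify the graph of Section 3.1 so that a node is any formula of depth at most $e$ and size at most $S$, built from literals of $\Pi$ by conjunctions and disjunctions of unbounded arity. The transition rules are unchanged, and a refutation leads from $\top$ to $\bot$.

*Proposition 5*
For every $e\ge2$ there is a constant $c_e$ with the following property. Let $\mathcal C$ be an unsatisfiable CSP with $n$ Boolean variables and depth $D\ge4$. If $S\ge2$ and $s\ge c_e(\log S)^{e-1}\log(4n)$, then every refutation of $\Pi(\mathcal C,s)$ in the modified graph has cost at least $2^{\sqrt{D-4}-1}$.

For instance, take the pebbling CSP and $s=\lceil(\log n)^{e+1}\rceil$. Without forgetting, CMODELS has a run of quasi-polynomial length. With memory of depth $e$ and any fixed polynomial size, the cost is $2^{\Omega(\sqrt{n/\log n})}$.

*Proof*
We use the following form of the switching lemma (Harsha et al. 2023; see also Rossman 2019). There is $c_e\ge1$ such that the following holds with $\kappa=c_e(\log S)^{e-1}$. Leave each variable of a formula of depth $e$ and size $S$ free with probability $p$, independently, and give the others uniformly random values. Then the restricted formula needs a decision tree of depth at least $j$ with probability at most $(p\kappa)^j$.

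Given a refutation of cost $L$, define $U_0,\dots,U_L$ as in the proof of Proposition 4(d). They satisfy (6). Make all input atoms of $y$ true. Then $z_i$ is the parity of the $b$ bits of $x_i$, and membership in $U_t$ is expressed by a formula in the bits of $x$ of depth at most $e$ and size at most $S$.

Apply a random restriction with $p=1/(2\kappa)$. The probability that some $x_i$ has no free bit is at most $n\exp(-pb)\le1/4$. The probability that some $U_t$ needs depth greater than $\lceil\log L\rceil$ is at most $1/2$. Fix a restriction for which neither event occurs, and fix further bits so that exactly one remains free in each $x_i$. That bit is $z_i$ or its negation.

Binary search now finds $t$ such that the point belongs to $U_t\setminus U_{t-1}$, by evaluating at most $\lceil\log L\rceil$ of these decision trees. The constraint $C_t$ is violated, and we read its variables. Hence $D\le\lceil\log L\rceil^2+4$. $\square$

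## 9 Related Work

Lifschitz and Razborov (2006) showed, under a complexity-theoretic assumption, that programs have no equivalent propositional formulas of polynomial size in the same atoms. That explains why there must sometimes be many loop formulas. Proposition 2 is unconditional and concerns a different phenomenon: the loop formulas are few, but a solver that cannot keep enough of them must generate them again exponentially often.

Space in resolution was introduced by Esteban and Torán (2001). Derivations with unrestricted semantic inference, as in our rule *Infer*, go back to Alekhnovich et al. (2002). Ben-Sasson and Nordström (2011) proved exponential time-space trade-offs for space below the size of the formula, and Elffers et al. (2016) studied trade-offs in a detailed model of clause learning.

The closest results for space above the size of the input are those of Beame et al. (2016) and Beck et al. (2013), for resolution and polynomial calculus. Their penalty in length is superpolynomial, but at most quasi-polynomial in the unrestricted length. Berkholz and Nordström (2016) force space far above the number of variables for refutations of restricted width. Trade-offs of this "supercritical" kind between size and depth are given by de Rezende et al. (2024) and Göös et al. (2024). Proposition 2 has the penalty $2^{\Omega(N)}$, with no restriction on width or on inference. It has no literal counterpart for CNF formulas, because a solver that can store the whole formula and reason for free needs to read each clause only once.

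Lemma 7 does apply directly to the clause set $\Phi$ of Section 6.2. For $\mathcal C_H$ it gives CNF formulas in $N$ variables that have resolution refutations of length $N^{O(k)}$, while every cutting planes refutation that keeps at most $N^k$ inequalities has length $2^{\Omega(N)}$. These formulas have more than $N^k$ clauses. It is the logic program that makes the input smaller than the memory.

Several ingredients of our proof are borrowed. Searching through the memory states of a refutation by a two-party protocol is the method of Huynh and Nordström (2012) and de Rezende et al. (2016). There the price of inspecting a state is proportional to its size, which makes the method useless once the memory exceeds the number of variables. Lemma 3 is a version of the large-rectangle argument for decision lists (Impagliazzo and Williams 2010; Papakonstantinou et al. 2014; Chattopadhyay et al. 2020), and Göös et al. (2019) prove a lifting theorem for a related model. The term "triangle" follows Garg et al. (2020). Thick sets and the density argument are due to Raz and McKenzie (1999). Lemmas 4–6 adapt the treatment of inner products by Chattopadhyay et al. (2019) to larger fields. What we add is their combination in Lemma 7, where a $2^s$-way search makes the dependence on memory logarithmic and the exponent tight, together with the programs that realize this bound.

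## 10 Conclusions

We have shown that forgetting can turn a polynomial computation of an answer set solver into one of length $2^{\Omega(N)}$, for any fixed polynomial bound on memory. The bound holds for solvers that reason from the completion and loop formulas and store clauses, loop formulas, inequalities, or parity equations over atoms and bodies. No choice of priorities, learning scheme, or restart policy avoids it, and neither does stronger propositional reasoning. Within this model, a solver that is to lose at most a polynomial must let its memory grow as a power of the number of loop formulas it has generated. Our programs are constructed for the purpose, and it remains open whether standard encodings, such as those for Hamiltonian cycles, show the same behavior.
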